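# Global dynamics of a recurrent network for noisy compressive sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Lagrange programming neural network that Leung, Sum and Constantinides proposed for recovering sparse signals from $m$ noisy measurements. Its single multiplier is free to turn negative, and only local stability was known. We show that the network is never globally stable. Nevertheless, under a null space condition, every trajectory recovers the signal in time average, up to noise and smoothing errors. Under an explicit low-noise condition, which involves the gain of the activation function, we determine the limit of every trajectory. All of them reach the optimum, except those in a closed set of codimension exactly $m$. A high signal-to-noise ratio cannot replace this condition. For every matrix with equal-length columns and coherence below $1/5$, and every sufficiently large gain, some data of arbitrarily high signal-to-noise ratio produce a stable spurious equilibrium, and others produce chaotic trajectories.

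*Keywords:* Neural circuit; Compressive sampling; Almost global convergence; Chaos

## 1. Introduction

Analog neural circuits have a long history as solvers of constrained optimization problems [1,2]. Since the answer is read from the neuron outputs, one needs to know where a circuit goes from whatever state it starts in. A general design is the Lagrange programming neural network (LPNN) [3], in which variable neurons descend the Lagrange function while Lagrange neurons ascend it.

In [4], Leung, Sum and Constantinides built two LPNNs with hyperbolic tangent activation for compressive sampling. They proved that the network for exact measurements converges globally. For the network for noisy measurements they proved local stability, and they suggested changing its dynamics to obtain a global result.

Later results concern other dynamics. In [5], hidden states were introduced to avoid smoothing the $l_1$-norm, and local stability was proved. In [6,7], modified LPNNs were shown to be globally stable. The locally competitive algorithm, which solves a penalized problem, also converges globally [8]. For convex inequality constraints, global convergence is known when the multipliers are projected onto the nonnegative orthant [9,10] or the Lagrange function is suitably augmented [11].

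These results do not cover the noisy network of [4]. That network treats the residual bound as an equality and lets the multiplier change sign. For a negative multiplier the Lagrange function is not convex, and nonconvex descent–ascent dynamics can have spurious stable points [12] or cycles [13]. We know of no global result for this network.

This paper asks what the unmodified network does from an arbitrary initial state, and whether it has to converge in order to recover the signal. As in [4], the norm of the observation is assumed to exceed the noise level. We obtain three answers.

- The network is never globally stable (Theorem 1). Under the usual null space condition, however, every trajectory has a small time-averaged recovery error (Theorem 2).
- Under an explicit low-noise condition, the output converges from every initial state, and it has only three possible limits. The optimum is reached outside a closed set of codimension $m$ (Theorem 4). The coefficient of the gain in this condition is best possible for the stated phase portrait.
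- For every matrix with equal-length columns and coherence below $1/5$, and every large enough gain, suitable data of arbitrarily high signal-to-noise ratio give a stable spurious equilibrium, and other such data give chaos (Theorem 5).

Section 2 collects the background. Section 3 contains the analysis. Section 4 tests the sharpness of the bounds on two examples, and Section 5 closes with the questions that remain.

## 2. Background

### 2.1. Compressive sampling

A signal $x_0\in\mathbb R^n$ is observed through

$$b=\Phi x_0+\xi, \tag{1}$$

where $\Phi\in\mathbb R^{m\times n}$ has rank $m<n$ and $\xi$ is noise of nominal variance $\sigma^2$ per entry. We write $|\cdot|$ for the Euclidean norm and put $\epsilon=\sqrt m\,\sigma$. Throughout, $0<\epsilon<|b|$.

Let $s$ be the smallest of the $m$ singular values of $\Phi$, and let $\kappa=\sqrt n/s$. The coherence $\mu(\Phi)$ is the largest absolute cosine between two different columns. We fix an index set $S$ and a number $\theta\in(0,1]$ such that

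$$|y_{S^c}|_1-|y_S|_1\ge\theta|y|_1\qquad\text{for all }y\in\ker\Phi. \tag{2}$$

This is the stable null space property relative to $S$ [14]. The choice $S=\emptyset$, $\theta=1$ is always allowed, so (2) excludes no matrix. For recovery bounds, one takes $S$ to be the support of $x_0$. For a random $\pm1$ matrix with $C|S|\ln(en/|S|)\le m\le n/2$, both $1/\theta$ and $\kappa$ are bounded by absolute constants with high probability [14,15].

### 2.2. Lagrange programming neural networks

For a gain $a>0$, the $l_1$-norm is approximated by

$$f(x)=\frac1a\sum_{i=1}^n\ln\cosh(ax_i),\qquad |x|_1-\frac{n\ln2}{a}\le f(x)\le|x|_1. \tag{3}$$

The function $f$ is nonnegative, strictly convex and 1-Lipschitz for the $l_1$-norm. Its gradient is $\tanh(ax)$. With the residual $r=\Phi x-b$, the noisy network of [4] is

$$\dot x=-\tanh(ax)-2\lambda\Phi^Tr,\qquad \dot\lambda=|r|^2-\epsilon^2. \tag{4}$$

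Let $x^*$ minimize $f$ subject to $|r|\le\epsilon$. By [4, Theorems 3–5], there is a $\lambda^*>0$ such that $(x^*,\lambda^*)$ is an asymptotically stable equilibrium of (4). We call it the *optimum*, and we call every other equilibrium *spurious*. We write $x^{cs}$ for the minimizer of $f$ subject to $\Phi x=b$, which is the output of the noiseless network of [4].

### 2.3. Triple-zero equilibria

Our statement on chaos uses a theorem of Ibáñez and Rodríguez [16], whose proof is completed in [17]. It says that every generic unfolding of the three-dimensional nilpotent singularity of codimension three contains Shil'nikov homoclinic orbits. Every neighborhood of such an orbit contains suspended horseshoes [18]. We need the theorem in the following form.

**Lemma 1** ([16,17]). *Suppose that a smooth family of vector fields has an equilibrium at which zero is an eigenvalue of algebraic multiplicity three and geometric multiplicity one, and all other eigenvalues have negative real part. Suppose that the field is a submersion there as a function of state and parameters, so that the nearby equilibria form a manifold $\mathcal E$. On $\mathcal E$, let*

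$$P(\zeta)=\zeta^3+P_2\zeta^2+P_1\zeta+P_0$$

*be the factor of the characteristic polynomial that contains the three small eigenvalues. Assume that $(P_0,P_1,P_2)$ has rank three on $\mathcal E$ at the given equilibrium, and that $P_0$ and $P_1$ have nonzero derivatives along the null vector of the Jacobian. Then Shil'nikov homoclinic orbits occur arbitrarily near this equilibrium, for arbitrarily nearby parameters.*

To match this with [16,17], write the flow on a center manifold as $\dddot\psi=Z(\psi,\dot\psi,\ddot\psi)$. Then $\mathcal E=\{Z(\psi,0,0)=0\}$, the null vector is $\partial_\psi$, and $-P_0,-P_1,-P_2$ are the three partial derivatives of $Z$. The hypotheses thus give $Z_{\psi\psi}\ne0$, $Z_{\psi\dot\psi}\ne0$ and an unfolding of full rank. The theorem is applied on a center manifold in the same way in [19].

## 3. Global behavior of the network

### 3.1. Failure of global stability

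Let $\Phi^+$ be the pseudo-inverse of $\Phi$, and let $\Pi$ be the orthogonal projection onto $\ker\Phi$. We split the state as

$$x=z+y+u,\qquad z=x_0+\Phi^+\xi,\quad y=\Pi(x-x_0),\quad u=\Phi^+r. \tag{5}$$

Then $\Phi z=b$, $\Phi u=r$, $s|u|\le|r|$ and $|u|_1\le\kappa|r|$. Define

$$B=2|(x_0)_{S^c}|_1+\frac{n\ln2}{a}+2\kappa|\xi|,\qquad D=\frac{B+3\kappa\epsilon}{\theta}. \tag{6}$$

For a function $g$ of time, write $\langle g\rangle=\limsup_{T\to\infty}T^{-1}\int_0^Tg\,dt$.

**Lemma 2.** *Every trajectory of (4) exists for all $t\ge0$ and satisfies $\langle|r|^2\rangle\le2\epsilon^2$. Moreover,*

$$\frac12\frac{d}{dt}|y|^2\le-\theta|y|_1+B+2|u|_1, \tag{7}$$

$$\frac{d}{dt}|u|\ge-\sqrt n-2\lambda\frac{|r|^2}{|u|}\qquad(u\ne0). \tag{8}$$

*If $\lambda(t)\le-L<0$ for all $t\ge t_0$, then*

$$|u(t)|\le\frac{\sqrt n}{2Ls^2}\qquad\text{for all }t\ge t_0. \tag{9}$$

**Proof.** Put $R^2=\frac12|x-z|^2+\lambda^2$. The terms $\lambda|r|^2$ cancel in its derivative, as they do for the Nosé–Hoover thermostat [20]. By convexity of $f$,

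$$\frac{d}{dt}R^2=-(x-z)^T\tanh(ax)-2\epsilon^2\lambda\le f(z)+2\epsilon^2R.$$

So there is no blow-up, and $\limsup R(t)/t\le\epsilon^2$. Since $\int_0^T|r|^2dt=\epsilon^2T+\lambda(T)-\lambda(0)$, we get $\langle|r|^2\rangle\le2\epsilon^2$.

Next, $\dot y=-\Pi\tanh(ax)$. Convexity and the Lipschitz property give

$$\frac12\frac{d}{dt}|y|^2\le f(x-y)-f(x)\le f(x_0)-f(x_0+y)+2|u|_1+2\kappa|\xi|.$$

By (2) and (3),

$$f(x_0+y)-f(x_0)\ge\theta|y|_1-2|(x_0)_{S^c}|_1-\frac{n\ln2}{a}.$$

This proves (7). Inequality (8) follows from $u^T\dot u=-u^T\tanh(ax)-2\lambda|r|^2$.

Finally, for $\lambda\le-L$, (8) gives $\frac{d}{dt}|u|\ge2Ls^2|u|-\sqrt n$. If (9) failed at some time, $|u|$ would grow exponentially. Then $\lambda\to+\infty$, a contradiction. □

The following theorem shows that some initial states always miss the optimum.

**Theorem 1.** *The network has an equilibrium $(x^\dagger,\lambda^\dagger)$ with $\lambda^\dagger<0$. In addition, the initial states for which $\lambda(t)\to-\infty$ form a set of Hausdorff dimension at least $n+1-m$.*

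**Proof.** The function $V(r)=\min\{f(x):\Phi x=b+r\}$ is finite and convex. Let $r^\dagger$ maximize it over $|r|\le\epsilon$, and let $x^\dagger$ attain $V(r^\dagger)$. Then $\tanh(ax^\dagger)=\Phi^Tp$ for some $p$. We have $p\ne0$, since otherwise $x^\dagger=0$ and $|b|\le\epsilon$.

Convexity gives $V(r)\ge V(r^\dagger)+p^T(r-r^\dagger)$. Hence $r^\dagger$ maximizes $p^Tr$ over the ball, and $r^\dagger=\epsilon p/|p|$. So $x^\dagger$ is an equilibrium with $\lambda^\dagger=-|p|/(2\epsilon)$.

For the second claim we use Ważewski's retract argument [21]. Put $\rho_0=\epsilon/(2\|\Phi\|)$ and take $L>\sqrt n/(2s^2\rho_0)$. Fix any $y(0)$ and any $\lambda(0)<-L$. While $|u|\le\rho_0$ we have $\dot\lambda\le-3\epsilon^2/4$, and by (8) the sphere $|u|=\rho_0$ can only be crossed transversally outward.

If every $u(0)$ in the ball reached this sphere, the first hitting point would define a continuous retraction of the ball onto its boundary. No such retraction exists. So some $u(0)$ stays inside forever, and for it $\lambda\to-\infty$. The set in question therefore projects onto an open half-space of the $(n+1-m)$-dimensional space of pairs $(y,\lambda)$. □

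### 3.2. Recovery without convergence

The multiplier does not appear in (7), so its sign has no effect on that estimate. This gives a recovery bound for all trajectories.

**Theorem 2.** *Let $D$ be given by (2) and (6). For every initial state,*

$$\limsup_{T\to\infty}\frac1T\int_0^T|x(t)-x_0|_1\,dt\le\frac32D. \tag{10}$$

**Proof.** Lemma 2 gives $\langle|r|\rangle\le\sqrt2\,\epsilon$. Integrating (7), we obtain

$$\langle|y|_1\rangle\le\frac{B+2\sqrt2\,\kappa\epsilon}{\theta}<D. \tag{11}$$

The remaining part $u+\Phi^+\xi$ of $x-x_0$ contributes at most $\sqrt2\,\kappa\epsilon+B/2\le D/2$. □

If $x_0$ is supported on $S$, and $\kappa$ and $1/\theta$ are bounded, the right side of (10) is $O(\epsilon+|\xi|+n/a)$. By convexity, the running average of the output obeys the same asymptotic bound, whether or not the circuit settles. The constant $\kappa$ plays the role that the quotient property plays for basis pursuit with an unknown noise level [22].

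### 3.3. Low noise

We first compare two trajectories. Let $\Delta$ denote the difference between them, and let $\bar\lambda,\bar r$ denote their means. Because the constraint is quadratic, (4) gives the exact equations

$$\Delta\dot x=-\bar A\,\Delta x-2\bar\lambda\,\Phi^T\Phi\,\Delta x-2\Delta\lambda\,\Phi^T\bar r,\qquad \Delta\dot\lambda=2\bar r^T\Phi\,\Delta x. \tag{12}$$

Here $\bar A$ is diagonal with entries in $(0,a]$, by the mean value theorem. The classical distance function of [9] then works for some negative multipliers too.

**Lemma 3.** *A trajectory with $\lambda(t)\ge-\lambda^*$ for all $t\ge0$ converges to the optimum. So does every trajectory that enters the open ball of radius $2\lambda^*$ around $(x^*,\lambda^*)$.*

**Proof.** Take the optimum as the second trajectory in (12). Then

$$\frac12\frac{d}{dt}\left(|\Delta x|^2+\Delta\lambda^2\right)=-\Delta x^T\bar A\,\Delta x-(\lambda+\lambda^*)|\Phi\,\Delta x|^2.$$

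If $\lambda\ge-\lambda^*$ throughout, the trajectory is bounded, and LaSalle's principle gives $x\equiv x^*$ on its limit set. There $\dot x=0$ forces $\lambda=\lambda^*$, because $\Phi^T(\Phi x^*-b)\ne0$. The ball lies in $\{\lambda>-\lambda^*\}$, so it is forward invariant by the same identity. □

The multiplier $\lambda^*$ is large when the noise is small (see Corollary 1). Fix any number $K$ with

$$K\ge\max\left\{4D,\ \frac{3\kappa}{\sqrt\theta}\right\},\qquad\text{and put}\quad \ell=\lambda^*-\frac K2. \tag{13}$$

The next theorem confines all trajectories that miss the optimum. It places no upper limit on the gain.

**Theorem 3.** *Suppose that $\lambda^*\ge K$.*

*(a) Every initial state with $|y|\le K$ and $\lambda\ge-\ell$ leads to the optimum, however large its residual is.*

*(b) A trajectory that does not converge to the optimum satisfies $|y(t)|\le K$ and $\lambda(t)<-\ell$ for all large $t$.*

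*(c) Every trajectory satisfies*

$$\limsup_{t\to\infty}|x(t)-x_0|\le\frac32D+\frac{3\kappa^2}{\theta\lambda^*}.$$

**Proof.** From (6) and (13),

$$B+3\kappa\epsilon\le\frac{\theta K}{4},\qquad \frac\epsilon s\le\kappa\epsilon\le\frac K{12},\qquad \frac{2\kappa^2}{K}\le\frac{\theta K}4,\qquad 2\ell\ge\lambda^*\ge K. \tag{14}$$

Let $y^*,u^*$ be the components of $x^*$ in (5). Applying (11) to the optimum gives $|y^*|\le K/4$.

(a) If $\lambda\ge-\ell$ forever, Lemma 3 applies. Otherwise let $t_1=\inf\{t:\lambda(t)<-\ell\}$. Then $\lambda(t_1)=-\ell$ and $\dot\lambda(t_1)\le0$, so $|r(t_1)|\le\epsilon$. For $0\le t\le t_1$,

$$\int_t^{t_1}(|r|^2-\epsilon^2)=\lambda(t_1)-\lambda(t)\le0,\qquad\text{and hence}\qquad\int_t^{t_1}|r|\le\epsilon(t_1-t).$$

Suppose that $|y(t_1)|>K$, and let $t$ be the last earlier time with $|y(t)|=K$. Then (7) gives the contradiction

$$\tfrac12\left(|y(t_1)|^2-K^2\right)\le(t_1-t)(-\theta K+B+2\kappa\epsilon)<0.$$

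So $|y(t_1)|\le K$. Also $|u(t_1)-u^*|\le2\epsilon/s\le K/6$. Therefore

$$|x(t_1)-x^*|^2\le\left(\frac{25}{16}+\frac1{36}\right)K^2<\frac74K^2\le2\lambda^*K-\frac{K^2}4=4\lambda^{*2}-(\lambda^*+\ell)^2.$$

At time $t_1$ the state is thus in the ball of Lemma 3.

(b) By (11), there is a time $t_0$ with $|y(t_0)|\le K/4$. By (a), $\lambda(t_0)<-\ell$. Let $t_1\le\infty$ be the first later time with $\lambda=-\ell$. The residual may become very large on $[t_0,t_1)$, and we control its integral by the angle

$$\Theta=\arctan\frac{|u|}{\sqrt2\,|\lambda|}\in\left[0,\frac\pi2\right).$$

Where $u\ne0$, equations (4) and (8) give

$$\frac{\dot\Theta}{\sqrt2}=\frac{|\lambda|\frac{d}{dt}|u|+|u|\dot\lambda}{|u|^2+2\lambda^2}\ge\frac{|r|^2}{|u|}-\frac{\sqrt n\,|\lambda|+\epsilon^2|u|}{|u|^2+2\lambda^2}\ge s|r|-\frac{\sqrt n+\epsilon^2}{K}.$$

The function $\Theta$ is locally Lipschitz, and its derivative vanishes almost everywhere on $\{u=0\}$. So the final lower bound holds almost everywhere. With (14), it yields

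$$2|u|_1\le2\kappa|r|\le\frac{\sqrt2\,\kappa}{s}\dot\Theta+\frac{\theta K}4+\kappa\epsilon.$$

Inserting this in (7), we find $\frac12\frac{d}{dt}|y|^2\le(\sqrt2\,\kappa/s)\dot\Theta$ whenever $|y|\ge K/2$. Integrating over any interval on which $|y|>K/2$, and using $\kappa/s\le\kappa^2\le K^2/9$, we obtain

$$|y|^2\le\frac{K^2}4+\frac{\sqrt2\,\pi\kappa}{s}<K^2\qquad\text{on }[t_0,t_1).$$

If $t_1$ were finite, (a) would apply at time $t_1$. Hence $t_1=\infty$.

(c) Theorem 2, applied to the optimum, gives $|x^*-x_0|\le3D/2$. This covers the trajectories that converge to it. For the others, (b) and (9) give $|u|_1\le\kappa^2/\lambda^*$ for large $t$. Then (7) gives $\limsup|y|\le(B+2\kappa^2/\lambda^*)/\theta$. Adding $|u|+|\Phi^+\xi|\le\kappa^2/\lambda^*+B/2$ proves the claim. □

When $\lambda^*$ is also large compared with the gain, the trajectories in part (b) can be classified. This is our main result.

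**Theorem 4.** *Suppose that*

$$\lambda^*\ge K\qquad\text{and}\qquad2\lambda^*>K+\frac a{s^2}. \tag{15}$$

*Then $(x^*,\lambda^*)$ and $(x^\dagger,\lambda^\dagger)$ are the only equilibria, and every trajectory has exactly one of the following behaviors:*

*(i) it converges to $(x^*,\lambda^*)$;*

*(ii) it converges to $(x^\dagger,\lambda^\dagger)$;*

*(iii) $\lambda(t)\to-\infty$ and $x(t)\to x^{cs}$.*

*The initial states of types (ii) and (iii) together form a closed subset of $\mathbb R^{n+1}$ of Hausdorff dimension exactly $n+1-m$. In particular, the optimum attracts an open dense set of full Lebesgue measure.*

**Proof.** For two trajectories, define the indefinite forms

$$Q_\pm=\tfrac12\left(|\Delta u|^2-|\Delta y|^2\pm\Delta\lambda^2\right).$$

Multiply the first equation of (12) by $(\Delta u-\Delta y)^T$. The mixed terms containing $\bar A$ cancel, and we get

$$\dot Q_+=-2\bar\lambda|\Phi\,\Delta u|^2-\Delta u^T\bar A\,\Delta u+\Delta y^T\bar A\,\Delta y,\qquad \dot Q_-=\dot Q_+-4\Delta\lambda\,\bar r^T\Phi\,\Delta u. \tag{16}$$

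Condition (15) gives $2\ell s^2>a$. Hence, while both multipliers are at most $-\ell$, we have $\dot Q_+\ge0$, with equality only when $\Delta x=0$.

*Classification.* Consider a trajectory that is not of type (i). By Theorem 3(b) and (9), its $x$-component is bounded and eventually $\lambda<-\ell$. Theorem 3(b) also gives $\lambda^\dagger<-\ell$. So $Q_+$, taken between this trajectory and $(x^\dagger,\lambda^\dagger)$, is eventually nondecreasing.

If $Q_+$ is bounded, then so is the trajectory. LaSalle's principle gives $x\equiv x^\dagger$ on its limit set, and then $\lambda=\lambda^\dagger$ as in Lemma 3. This is type (ii).

If $Q_+\to\infty$, then $\lambda\to-\infty$, and $u\to0$ by (9). Write $x=x^{cs}+\hat y+u$ with $\hat y\in\ker\Phi$. As in the proof of (7),

$$\frac12\frac{d}{dt}|\hat y|^2\le f(x^{cs})-f(x^{cs}+\hat y)+2|u|_1.$$

Outside any neighborhood of $\hat y=0$, the difference $f(x^{cs}+\hat y)-f(x^{cs})$ has a positive lower bound. Hence $\hat y\to0$, which is type (iii). Applied to constant trajectories, the classification shows that there are only two equilibria.

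*Dimension.* Let $\mathcal N$ be the set of states of type (ii) whose forward trajectories stay in $\{\lambda\le-\ell\}$. For two such states, $Q_+$ is nondecreasing and tends to zero, so $Q_+(0)\le0$. Thus $(u,\lambda)$ is a 1-Lipschitz function of $y$ on $\mathcal N$, and $\dim\mathcal N\le n-m$.

Let $\mathcal N_L$ be the set of states whose forward trajectories stay in $\{\lambda\le-L\}$, and take two such trajectories. Whenever $Q_->0$ we have $|\Delta\lambda|\le|\Delta u|$. For a sufficiently large fixed $L$, (9) and (16) then give

$$\dot Q_-\ge\left(2Ls^2-a-\frac{2\sqrt n\,\|\Phi\|^2}{Ls^2}\right)|\Delta u|^2\ge Q_-.$$

A positive value of $Q_-$ would therefore grow without bound, contrary to (9). Thus $u$ is a 1-Lipschitz function of $(y,\lambda)$ on $\mathcal N_L$, and $\dim\mathcal N_L\le n+1-m$.

Every trajectory of type (ii) or (iii) lies in $\mathcal N\cup\mathcal N_L$ at some integer time. The maps of the flow are diffeomorphisms onto their images, so the exceptional set has dimension at most $n+1-m$. Theorem 1 gives the reverse inequality. The set is closed because the basin of the optimum is open. □

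Theorem 4 shows that at low noise the network needs no modification to work from almost every initial state. The following corollary expresses its hypothesis through the noise level.

**Corollary 1.** *Assume that $|\xi|\le2\epsilon$, and take the smallest $K$ in (13).*

*(a) For fixed $\Phi$, $a$ and $x_0$ with $\Phi x_0\ne0$, condition (15) holds for all sufficiently small $\epsilon$.*

*(b) If $\Phi$ has unit columns, $x_0$ is supported on $S$, and $|b|\ge\epsilon+n/a$, then (15) holds whenever*

$$\epsilon\le\min\left\{\frac{s^2}{3a},\ \frac{\sqrt\theta}{11\kappa},\ \frac{\theta a}{30n}\right\}.$$

**Proof.** Let $h$ be the largest column length. The equilibrium equation gives $\tanh(a|x^*|_\infty)\le2\lambda^*h\epsilon$. Also $|b|-\epsilon\le|\Phi x^*|\le hn|x^*|_\infty$. In case (a), it follows that $\lambda^*\to\infty$ as $\epsilon\to0$, while $K$ stays bounded.

In case (b), it follows that $\lambda^*\ge\tanh(1)/(2\epsilon)>1/(3\epsilon)$. Here $\kappa\ge1$ and $\theta D\le(n\ln2)/a+7\kappa\epsilon$. The bounds on $\epsilon$ then give $1/(3\epsilon)\ge\max\{K,a/s^2\}$. □

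### 3.4. Stable spurious equilibria and chaos

We now show that a strong signal cannot compensate for noise of order one. The construction uses one saturated neuron and two nearly saturated neurons, while the high gain holds all the others near zero. We begin with the algebra of the three active neurons.

Let $G$ be a symmetric $3\times3$ matrix with unit diagonal and

$$G_{12}=\mu\in(0,1/5),\qquad-\mu\le G_{13}\le0,\qquad|G_{23}|\le\mu. \tag{17}$$

For $M=\operatorname{diag}(\beta_1,\beta_2,\beta_3)-G$ and $\Gamma>0$, define the monic quartic

$$\chi_0(\zeta)=\det(\zeta I+M)\left(\zeta+\Gamma\,\mathbf 1^T(\zeta I+M)^{-1}\mathbf 1\right). \tag{18}$$

**Lemma 4.** *There is a point with $\beta_1=0$, $\beta_2,\beta_3>0$ and $0<\Gamma\le2/3$ at which $M$ is invertible and the following hold.*

*(i) $\chi_0(\zeta)=\zeta^3(\zeta+\operatorname{tr}M)$ and $\operatorname{tr}M>0$.*

*(ii) The three lowest coefficients of $\chi_0$ have a nonsingular Jacobian with respect to $(\beta_2,\beta_3,\Gamma)$.*

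*(iii) If $q$ is a nonzero multiple of $M^{-1}\mathbf 1$, the function*

$$W(\zeta)=\frac1{\zeta+\operatorname{tr}M}\sum_{i=1}^3\beta_iq_i\frac{\partial\chi_0}{\partial\beta_i}$$

*satisfies $W(0)\ne0$ and $W'(0)\ne0$.*

**Proof.** Put $m_j=\mathbf 1^TM^{-j}\mathbf 1$. The second factor of (18) is

$$\Gamma m_1+(1-\Gamma m_2)\zeta+\Gamma m_3\zeta^2+O(\zeta^3). \tag{19}$$

So we need $m_1=m_3=0$ and $\Gamma=1/m_2$. For $0<\tau\le1/2$, set

$$\omega=\tau(1-\tau),\quad\delta=\mu-G_{13},\quad k=1-\mu-G_{13}+G_{23},\quad c=1-\mu+\delta\tau.$$

Then $\mu\le\delta\le2\mu$, $k\ge3/5$ and $0<c\le1$. Choose $\beta_1=0$ and

$$\beta_2=2-2\mu+\frac{k\tau}{1-\tau},\qquad\beta_3=2-2G_{13}+\frac{k(1-\tau)}\tau.$$

This gives $\operatorname{tr}M=\beta_2+\beta_3-3>0$.

Let $q=(-1,1-\tau,\tau)^T$ and $d=(0,1,-1)^T$. Direct multiplication gives $Mq=c\mathbf 1$. In the basis $(e_1,q,d)$, whose determinant is $-1$, the quadratic form $M$ has the matrix

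$$\begin{pmatrix}-1&c&-\delta\\c&0&0\\-\delta&0&k/\omega\end{pmatrix}.$$

Hence

$$\det M=-\frac{c^2k}{\omega},\qquad m_1=0,\qquad m_2=\frac{2(1-\omega)}{c^2}\ge\frac32.$$

Write $v=M^{-1}q=\eta e_1+\gamma q+\rho d$. Testing $Mv=q$ against $q$, $d$ and $e_1$ gives

$$\eta=\frac{2(1-\omega)}c,\qquad\rho=\frac{\omega N}{ck},\qquad c\gamma=\eta-1+\delta\rho,$$

where $N=(1-2\tau)(1-\mu)+\delta(2-\tau)$. Therefore

$$c^2m_3=q^Tv=-\eta+c\eta\gamma+(1-2\tau)\rho=\eta(\eta-2)+\frac{\rho N}c. \tag{20}$$

Equivalently, $c^4m_3=\omega(1-\omega)F(\tau)$, where

$$F(\tau)=\frac{4\mu}\tau+\frac{4G_{13}}{1-\tau}-4+\frac{N^2}{k(1-\omega)}.$$

On $(0,1/2]$ we have $0<N\le8/5$ and $N'\le-8/5$. The last term of $F$ thus has logarithmic derivative at most $-2+(1-2\tau)/(1-\omega)<0$. It follows that $F'<0$. Also $F(0^+)=+\infty$. Since $N(2/5)\le4/5$, we have $F(2/5)\le2-4+80/57<0$. So $F$ has a simple zero $\tau\in(0,2/5)$. Taking this $\tau$ and $\Gamma=1/m_2$ proves (i).

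We have $\partial m_1/\partial\beta_2=-q_2^2/c^2\ne0$. Along the curve parametrized by $\tau$, $m_1$ vanishes and $m_3$ has a simple zero. Hence $(m_1,m_3)$ has a nonsingular Jacobian in $(\beta_2,\beta_3)$. Together with (19), $m_2\ne0$ and $\det M\ne0$, this proves (ii).

For (iii), differentiation of (18) gives

$$\frac{\partial\chi_0}{\partial\beta_i}=-\frac\Gamma{c^2}\det(\zeta I+M)(q_i-\zeta v_i)^2+O(\zeta^2).$$

Since $\sum\beta_iq_i^3>0$, we have $W(0)\ne0$, and

$$\frac{W'(0)}{W(0)}=\operatorname{tr}M^{-1}-\frac1{\operatorname{tr}M}-2\,\frac{\sum\beta_iq_i^2v_i}{\sum\beta_iq_i^3}. \tag{21}$$

The coefficient of $\zeta^2$ in $\chi_0$ is $\det M\operatorname{tr}M^{-1}+3\Gamma$, and it vanishes. Thus

$$\operatorname{tr}M^{-1}=\frac{3\omega}{2k(1-\omega)}\le\frac56.$$

Because $\tau<2/5$,

$$\sum\beta_iq_i^2v_i-\gamma\sum\beta_iq_i^3=\rho\left[(2-2\mu)(1-\tau)^2-(2-2G_{13})\tau^2\right]>0.$$

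Finally, (20) vanishes, so

$$c\gamma\ge1-\frac\rho\eta=1-\frac{\omega N}{2k(1-\omega)}\ge\frac59.$$

Hence $\gamma\ge5/9$, and (21) is less than $5/6-10/9<0$. □

Lemma 4 carries over to the full network when the gain is large.

**Theorem 5.** *Suppose that the columns of $\Phi$ have equal length and $\mu(\Phi)<1/5$. There is an $a_0$ with the following property. For every $a\ge a_0$ and every $X>0$, each of (a) and (b) occurs for some one-sparse signal $x_0$, noise $\xi$ and noise level $\epsilon$ satisfying*

$$|\xi|<\epsilon<\tfrac32,\qquad|b|>\epsilon,\qquad|\Phi x_0|>X. \tag{22}$$

*(a) The network has an exponentially stable spurious equilibrium, which persists under small changes of $b$ and $\epsilon$.*

*(b) The network has a Shil'nikov homoclinic orbit, and hence a suspended horseshoe, in the region $\lambda<0$.*

**Proof.** If the columns have length $h$, replace $(x,\lambda,t,\Phi,a)$ by $(hx,h\lambda,ht,\Phi/h,a/h)$. This preserves (4), $b$ and $\epsilon$, so we may assume unit columns $\phi_j$. We may also permute the columns and change their signs. Since $m<n$, the coherence $\mu=\mu(\Phi)$ is positive. We can therefore arrange that $\Psi=(\phi_1,\phi_2,\phi_3)$ has a Gram matrix $G$ satisfying (17).

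*Equilibria.* The field (4) is a submersion in $(x,\lambda,b,\epsilon)$. Indeed, we can vary $x$ and $b$ with $r$ fixed, and vary $\epsilon$ separately. Its equilibria with $\lambda<0$ are parametrized by $\nu>0$ and $p\ne0$ with $|\Phi^Tp|_\infty<1$, through

$$w=\Phi^Tp,\quad x=\frac{\operatorname{artanh}w}a,\quad\lambda=-\frac\nu2,\quad b=\Phi x-\frac p\nu,\quad\epsilon=\frac{|p|}\nu. \tag{23}$$

The Jacobian $J$ satisfies

$$\frac J\nu=\begin{pmatrix}-H&-g\\g^T&0\end{pmatrix},\qquad H=\operatorname{diag}(\beta_i)-\Phi^T\Phi,$$

where $\beta_i=a\operatorname{sech}^2(ax_i)/\nu$ and $g=2\Phi^Tr/\nu$. At an equilibrium, $g=\sqrt\Gamma\,w$ with $\Gamma=4/\nu^4$.

Regard $\beta_1,\beta_2,\beta_3,\Gamma$ as free. Put $w_i=(1-\nu\beta_i/a)^{1/2}$ for $i\le3$, and take $p=\Psi G^{-1}(w_1,w_2,w_3)^T$. For $j>3$, diagonal dominance of $G$ gives $|w_j|\le3\mu/(1-2\mu)<1$. Hence $1/\beta_j=O(1/a)$.

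*A triple zero.* Divide the rows $j=4,\dots,n$ of $\zeta I-J/\nu$ by $\beta_j$, and call the resulting determinant $\chi(\zeta)$. Near the point of Lemma 4, its coefficients are analytic in $(\beta_1,\beta_2,\beta_3,\Gamma,1/a)$, and $\chi=\chi_0$ at $1/a=0$. By Lemma 4(ii) and the implicit function theorem, for all small $\beta_1$ and $1/a$ we can adjust $(\beta_2,\beta_3,\Gamma)$ so that $\chi$ has a triple zero at the origin.

Choose $\beta_1\in(0,1/a)$ so small that $x_1\ge X+5$. As $a\to\infty$, the parameters tend to those of Lemma 4, uniformly in $X$. A fourth eigenvalue of $J/\nu$ tends to $-\operatorname{tr}M<0$. By Gershgorin's theorem, the real parts of the remaining $n-3$ eigenvalues tend to $-\infty$. Moreover, $\det H/\prod_{j>3}\beta_j\to\det M\ne0$. So $H$ is invertible for large $a$, and the kernel of $J$ is one-dimensional.

*Nondegeneracy.* Write $\chi=PE$, where $P$ is the monic cubic factor containing the small eigenvalues. At the triple zero, $E\to\zeta+\operatorname{tr}M$, and every first variation satisfies $dP=d\chi/E$ modulo $\zeta^3$. By Lemma 4(ii), $(P_0,P_1,P_2)$ has rank three on the manifold of equilibria for large $a$.

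Normalize the null vector of $J$ so that its $x$-part is $H^{-1}w$. Its first three entries tend to $q=M^{-1}\mathbf 1$, its other $x$-entries are $O(1/a)$, and its $\lambda$-entry is bounded. Let $\partial$ denote differentiation along this vector, with $b$ and $\epsilon$ fixed. From the formulas for $\beta_i$ and $g$,

$$\partial\beta_i=-2a(\beta_iq_i+o(1))\quad(i\le3),\qquad\partial(1/\beta_j)=O(1/a)\quad(j>3),\qquad\partial g=O(1).$$

The coefficients of $\chi$ are polynomials in $\beta_1,\beta_2,\beta_3$, the numbers $1/\beta_j$, and $g$. Therefore $-\partial P/(2a)\to W$ modulo $\zeta^3$. By Lemma 4(iii), $\partial P_0$ and $\partial P_1$ are nonzero for large $a$. Passing from $J/\nu$ to $J$ multiplies the vanishing coefficients $P_i$ by powers of $\nu$, which affects none of these properties.

Lemma 1 now gives (b). For (a), the rank condition alone provides nearby equilibria with $P=(\zeta+\alpha)^3$ for small $\alpha>0$. All their eigenvalues have negative real part, so they are exponentially stable and persist under perturbation.

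*The data.* As $a\to\infty$, we have $x_i=O((\ln a)/a)$ for $i\ge2$, and $p\to p_0=\Psi G^{-1}\mathbf 1$. Here $\phi_1^Tp_0=1$ and $|p_0|^2\le3/(1-2\mu)<5$. The limit of $\nu^4=4/\Gamma$ is at least 6. Take $x_0=(x_1-1/\nu)e_1$. By (23), $\xi=(\phi_1-p_0)/\nu+o(1)$, so

$$|\xi|^2=\frac{|p_0|^2-1}{\nu^2}+o(1),\qquad\epsilon^2=\frac{|p_0|^2}{\nu^2}+o(1).$$

Since $5/\sqrt6<9/4$ and $|\Phi x_0|\ge X+4$, all of (22) holds for large $a$. The inequalities are strict, so they survive the small changes of $b$ and $\epsilon$ used for (a) and (b). □

Part (a) does not depend on Lemma 1. It shows that an open set of initial states can miss the optimum, even though basis pursuit recovers every three-sparse signal for these matrices [14]. The hypothesis on $\Phi$ holds with high probability for random $\pm1$ matrices with $C\ln n\le m<n$. The trajectories in both parts still obey Theorem 2.

## 4. Examples

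### 4.1. The recovery bound

Let $\Phi$ have entries $\pm1$. Take $x_0=Xe_1$ with $X>\sigma$, and $\xi=0$. Some $r$ with $|r|=\epsilon$ has $|b+r|_\infty=X+\epsilon$. Every solution of $\Phi x=b+r$ then has $|x|_1\ge X+\epsilon$. By (3), the equilibrium constructed in Theorem 1 satisfies

$$|x^\dagger-x_0|_1\ge f(x^\dagger)-X\ge V(r)-X\ge\epsilon-\frac{n\ln2}a.$$

When $a\ge n/\epsilon$, and $\kappa$ and $1/\theta$ are bounded for $S=\{1\}$, this matches (10) up to a constant factor.

### 4.2. The gain threshold

Take

$$\Phi=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix},\qquad x_0=e_1,\qquad\xi=0,\qquad\epsilon=\frac ca,$$

with $c>1$ fixed. Here $s=1$, and (2) holds with $S=\{1\}$ and $\theta=1$. For large $a$ we may take $K=3\sqrt3$. The optimum has $x^*=(1-\epsilon)e_1$ and $2\lambda^*=\tanh(a-c)/\epsilon$, so $2\lambda^*/a\to1/c$.

On the circle $r=\epsilon(\cos\vartheta,\sin\vartheta)$, the function $V$ has its minimum at $\vartheta=\pi$. Its second derivative at $\vartheta=0$ is $\epsilon(c-\tanh(a+c))>0$. The maximizers of $V$ therefore lie off the first axis and occur in mirror pairs. By the proof of Theorem 1, there are at least two spurious equilibria.

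Since $c$ can be arbitrarily close to 1, Theorem 4 becomes false if the term $a/s^2$ in (15) is multiplied by any constant smaller than 1. This example concerns the two-equilibrium portrait. It does not show that (15) is necessary for convergence from almost every state.

## 5. Conclusion

We analyzed the noisy LPNN of [4] from arbitrary initial states, without changing its dynamics. It is never globally stable, but under the null space property all of its trajectories recover the signal in time average, up to noise and smoothing errors. Under the low-noise condition (15), its output always converges, and it reaches the optimum outside a set of codimension $m$. For incoherent matrices with equal-length columns and large gain, suitably chosen noise of order one produces stable spurious equilibria or chaos, even for arbitrarily strong signals.

Two questions remain open. The first is whether the condition $\lambda^*\ge K$ alone gives convergence from almost every state. Under this condition, Theorem 3 provides a large basin and a pointwise error bound. The second is whether the network can miss the optimum when it starts from $x=0$ and $\lambda=0$.
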